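# The Price of Component-wise Updating in Variational Bayesian Variable Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Wang and Liang (2016) replaced the component-wise updates of variational Bayes for Gaussian spike-and-slab regression by batch-wise updates, and argued heuristically that the change is needed for consistency. We determine how much it gains on full-rank designs. Let $\lambda$ be the smallest eigenvalue of the normalized Gram matrix, and let the smallest non-zero coefficient be $b\asymp n^{(\eta_3-1)/2}$, with $0<\eta_3\le1$. Started with all variables in, the batch-wise algorithm attains the optimal threshold $n\lambda b^2\asymp\log n$. We show that the worst-case threshold of the component-wise algorithm, started from the empty model, is $n\lambda^3b^2\asymp\log n$.

One design defeats every slab variance, every updating order within sweeps, and every regular hyper-parameter schedule, roughly one that never raises the selection cut-off by more than a constant factor. It also defeats the batch-wise algorithm started from inclusion probabilities at most $1/2$. For $\eta_3<3/4$, a random first sweep and essentially constant tuning, the lower bound persists when the component-wise algorithm starts from the ridge estimate. The matching upper bound holds from every start, with suitably fixed hyper-parameters.

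## 1 Introduction

Suppose that a response depends linearly on $p$ features,
$$Y=X_1\beta_1+\cdots+X_p\beta_p+\epsilon,$$
and that we want to find the non-zero coefficients from $n$ observations. The difficulty depends on the size $b$ of the smallest non-zero coefficient and on the smallest eigenvalue $\lambda$ of the normalized Gram matrix. Exact $\ell_0$-penalized least squares succeeds when $n\lambda b^2$ is a large multiple of $\log p$, even if $\lambda$ is only a sparse eigenvalue (Zhang and Zhang, 2012).

A common Bayesian alternative combines a spike-and-slab prior (Mitchell and Beauchamp, 1988) with a mean-field approximation. Carbonetto and Stephens (2012) fit this approximation one feature at a time. Huang, Wang and Liang (2016), hereafter HWL, update all the means at once, starting with all variables in. They prove consistency when $n\lambda b^2$ grows polynomially. They also give an informal calculation suggesting that component-wise updates accumulate errors. This leaves open whether their theorems extend to the component-wise algorithm under a better analysis, tuning, order or starting point.

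Later work does not settle this question. Ormerod et al. (2017) analyze a different variational algorithm for fixed $p$. Ray and Szabó (2022) obtain contraction rates for the global variational optimizer, and show numerically that coordinate ascent is sensitive to the order. Q. Huang et al. (2026) cover the computed solution on the event that its objective is near the optimum. Pati (2026) compares the local stability of sequential and parallel updates.

The closest lower bound that we know is due to Zhang, Wainwright and Jordan (2017). They use block designs with nearly collinear columns to show that separable penalties have local minima with poor prediction error for every tuning, and that small-step descent finds such minima. We borrow this kind of design. For MCMC, Yang et al. (2016) show that a consistent posterior can be slow to explore.

In this paper, we show that the results of HWL cannot be extended to component-wise updating, and we find the exact loss: $\lambda$ is replaced by $\lambda^3$. The table gives the worst-case conditions on full-rank designs, up to constants, for $b\asymp n^{(\eta_3-1)/2}$. The last three rows concern the regular tunings of Section 2.4.

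| Updating | Start | Condition | Status |
|---|---|---|---|
| batch-wise | all variables in | $n\lambda b^2\gtrsim\log n$ | necessary and sufficient |
| batch-wise | inclusion probabilities $\le1/2$ | $n\lambda^3b^2\gtrsim\log n$ | necessary |
| component-wise | empty model | $n\lambda^3b^2\gtrsim\log n$ | necessary and sufficient |
| component-wise | ridge estimate | $n\lambda^3b^2\gtrsim\log n$ | sufficient; necessary for $\eta_3<3/4$, a random first sweep and two-sided regular tuning |

The first row is essentially known and serves as a benchmark. Our main results are the lower bounds in the other rows. For example, let $b\asymp1$ and $\lambda=n^{-c}$. The batch-wise algorithm is then consistent for every $c<1$, while the component-wise algorithm from the empty model is guaranteed to be consistent only for $c<1/3$.

Section 2 describes the algorithms, and Section 3 states the results. Section 4 constructs the hard designs, and Section 5 concludes. The proofs are in the appendices.

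### 1.1 Notation

We write $a_n\asymp b_n$ if the ratio stays between two positive constants. We also write $a^+=\max(a,0)$ and $\operatorname{Logit}\phi=\log\{\phi/(1-\phi)\}$. The norm $\|\cdot\|$ is Euclidean, and $P_T$ is the projection onto the span of the columns indexed by $T$. "With high probability" means with probability tending to one. Inequalities in the proofs are asserted for all large $n$.

## 2 Variational Approximation

### 2.1 The Model

The data follow $y=X\beta^*+\epsilon$ with $\epsilon\sim\mathrm N(0,I_n)$. The columns $X_j$ are centered and satisfy $\|X_j\|^2=n$, so $G=X^TX/n$ has unit diagonal. Every positive definite matrix of order $p<n$ with unit diagonal arises in this way. Centering $y$ would not change $X^Ty$.

Let $S^*$ be the support of $\beta^*$ and $\gamma^*$ its indicator vector. We assume $|\beta_j^*|\ge b$ on $S^*$.

Under the prior, the $\gamma_j$ are independent $\mathrm{Bern}(\theta)$ variables. The coefficient $\beta_j$ is $\mathrm N(0,v_1\sigma^2)$ if $\gamma_j=1$ and zero otherwise. The variational distribution $q$ has independent coordinates, with $\beta_j\sim \mathrm N(\mu_j,\sigma_j^2)$ with probability $\phi_j$ and $\beta_j=0$ otherwise. Put
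$$x_j=\phi_j\mu_j,\qquad z_j(x)=\frac{X_j^Ty}{n}-\sum_{l\ne j}G_{jl}x_l,\qquad \rho=\frac1{nv_1}.$$
The updating equations of HWL can be written as
$$\mu_j=\frac{z_j(x)}{1+\rho},\qquad \operatorname{Logit}\phi_j=\frac{\kappa\mu_j^2-L}{2},\tag{1}$$
where
$$\kappa=\frac1{\sigma_j^2}=\frac{a_n+1/v_1}{\hat\sigma^2},\qquad L=\log(1+a_nv_1)-2\operatorname{Logit}\hat\theta .$$
Here $a_n=n$ unless the variance correction of HWL is used. For $L>0$, we have $\phi_j>1/2$ exactly when $|\mu_j|$ exceeds the cut-off $\tau=\sqrt{L/\kappa}$.

### 2.2 Algorithm 1: Component-wise VB

A sweep visits each $j$ once, applies (1), and resets $x_j=\phi_j\mu_j$ immediately. The order may change between sweeps and may depend on the data. The *empty start* is $x=0$. The *ridge start* is $x=(G+\rho I)^{-1}X^Ty/n$.

### 2.3 Algorithm 2: Batch-wise VB

A sweep holds $\phi$ fixed and solves the $p$ linear equations for $\mu$ in (1) jointly. It then updates every $\phi_j$. HWL start from $\phi_j=1$, so their first $\mu$ is the ridge start. We omit their numerical device of truncating and freezing extreme $\phi_j$.

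For both algorithms, $\hat S_t=\{j:\phi_j>1/2\}$ is the model selected after sweep $t$.

### 2.4 The Hyper-parameters

A *tuning* consists of $v_1>0$ and a pair $(\kappa_t,L_t)$ for each sweep. It may depend on the data in any way, for instance through cross-validation. For a constant $A\ge1$, we call it *$A$-regular* if
$$\frac{L_t^++\log n}{\kappa_t}\le A\max\Big\{\frac{L_{t'}}{\kappa_{t'}},\frac{\log n}{n}\Big\}\qquad\text{for all }t\ge t'.\tag{2}$$
We call it *two-sided $A$-regular* if (2) holds for all $t,t'$.

A regular tuning may start at any cut-off and lower it freely. The following tunings are regular for every $v_1$.

- $a_n=n$, a fixed $\hat\sigma^2\le A-1$, and any constant or increasing sequence $\hat\theta_t$.
- Any fixed $a_n$ and $\hat\sigma^2$, with non-increasing $L_t\ge\log n$. Here $A=2$.
- $a_n=n$, $p\le n$, any $\hat\sigma_t^2$ in a fixed compact subset of $(0,\infty)$, and the EM update of $\hat\theta$ under a fixed $\mathrm{Beta}(a_0,b_0)$ prior with $a_0,b_0>1$. This tuning is two-sided regular, as shown in Appendix A.

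## 3 Asymptotic Analysis

### 3.1 A Pair of Correlated Features

We first explain the exponent informally. Take two features with correlation $-(1-\lambda)$, and regard (1) as hard thresholding at $\tau$.

If both coefficients equal $b$, each feature has marginal coefficient $\lambda b$. From the empty start, neither enters unless $\tau\lesssim\lambda b$.

If both coefficients are zero, their least squares estimates are nearly equal and of order $(n\lambda)^{-1/2}$. Once both features are in, they can stay in unless $\tau\gtrsim(n\lambda)^{-1/2}$. One cut-off can meet both requirements only if $n\lambda^3b^2\gtrsim1$.

This is not yet a lower bound. The algorithm may never visit the bad fixed point of the second pair, and shrinkage from a small $v_1$ can remove that fixed point. From the ridge start, the first pair is already in. Our constructions close these three routes.

### 3.2 The General Case

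HWL work under the following conditions, with $0\le\eta_2<\eta_1\le1$ and $1-\eta_1<\eta_3\le1$.

- **(C1)** The columns in $S^*$ are linearly independent, and their span meets the span of the other columns only at zero.
- **(C2)** The smallest non-zero eigenvalue of $G$ is at least of order $n^{\eta_1-1}$.
- **(C3)** $\|\beta^*\|^2=O(n^{\eta_2})$.
- **(C4)** $b$ is at least of order $n^{(\eta_3-1)/2}$.

Every full-rank design satisfies (C1). We begin with the benchmark. Part (a) is a small refinement of the argument of HWL. Part (b) is a standard testing bound; compare Wainwright (2009).

**Proposition 1.**

(a) *Assume (C1), and let all non-zero eigenvalues of $G$ be at least $\lambda$. Suppose that $n\lambda b^2\ge64\log n$, $\rho\|\beta^*\|\le\lambda b/4$ and $\tau=b/2$. Then Algorithm 2, started from $\phi_j=1$, has $P(\hat S_1=S^*)\ge1-2/n$ for every $p$.*

(b) *If $\lambda\le1$ and $n\lambda b^2\le(\log n)/4$, there is a design with $\lambda_{\min}(G)=\lambda$ on which every selection procedure has error probability at least $1/2-o(1)$ for some $\beta^*\in\{0,b\}^p$ with $|S^*|\le2$.*

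For the lower bounds, fix $A\ge1$, $\eta_3\in(0,1]$ and $0<\zeta<\eta_3/3$. Let $b\asymp n^{(\eta_3-1)/2}$, $m=\lceil n^\zeta\rceil$ and $K=15\sqrt A$. Define $\lambda$ by
$$n\lambda^3b^2=\frac{\log m}{128K^4}.\tag{3}$$
Then $\lambda\to0$ polynomially fast, and $n\lambda b^2\asymp\lambda^{-2}\log n$. So Proposition 1(a) applies to both designs below, with a polynomial margin.

**Theorem 2 (Failure from the Empty Start).** *For every $p$ with $4m\le p\le n/2$, there are a design with $\lambda_{\min}(G)\ge\lambda/2$ and a vector $\beta^*\in\{0,b\}^p$ with $|S^*|=2m$ such that the following holds with high probability. For all $A$-regular tunings simultaneously, $\hat S_t\ne S^*$ for every $t\ge1$,*

(a) *for Algorithm 1 from the empty start, whatever the orders of the sweeps;*

(b) *for Algorithm 2 from any initial values $\phi_j\le1/2$.*

*If $A$ exceeds an absolute constant, then (a) also holds for every $v_1$ when Algorithm 1 uses $a_n=n$ and the EM steps of Appendix A, with $a_0,b_0>1$ and initial values $\hat\theta=1/2$, $\hat\sigma^2=1$.*

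Next we give Algorithm 1 the same vector that Algorithm 2 thresholds successfully.

**Theorem 3 (Failure from the Ridge Start).** *Let $\eta_3<3/4$. There are a design with $p=o(n)$ and $\lambda_{\min}(G)\ge\lambda/2$, a vector $\beta^*\in\{0,b\}^p$ with $|S^*|=O(m)$, and a constant $C$ with the following property.*

*Run Algorithm 1 from the ridge start. Let the first sweep use a uniformly random order independent of the data, and let later orders be arbitrary. With high probability, for all two-sided $A$-regular tunings with $a_n=n$ and $\hat\sigma_t^2\le A$,*
$$\hat S_t\ne S^*\qquad\text{for every }t\ge C\lambda^{-1}\log n .$$
*At each earlier sweep, either $\hat S_t\ne S^*$ or some selected coefficient has the wrong sign.*

By averaging over permutations, the conclusion also holds for the natural order after a fixed relabeling of the columns.

We now show that the exponent three is attained. For the next two results, let $1\le|S^*|\le s\le p$, and let $\lambda>0$ bound from below the eigenvalues of all $s\times s$ principal submatrices of $G$. Put $N=\max(n,p)$. Consider a constant tuning with
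$$a_n=n,\qquad\hat\sigma^2\le A,\qquad v_1\ge1+\|\beta^*\|^2,\qquad\frac{64A\log N}{n\lambda}\le\tau^2\le\frac{\lambda^2b^2}{2500}.\tag{4}$$
Such a tuning exists once $n\lambda^3b^2\ge160000A\log N$. We first describe the fixed points, and then the iterates.

**Lemma 4.** *Assume (4). With high probability, the following holds for every solution of (1) with $x_j=\phi_j\mu_j$. If $s=p$ or $|S^*|+1+2\sum_j\phi_j\le s$, then*
$$\sum_{j\notin S^*}\phi_j+\sum_{j\in S^*}(1-\phi_j)\le\frac1{\log N}.$$

**Theorem 5 (Consistency of Component-wise VB).** *Assume (4). Suppose either that $s=p$ and the start is arbitrary, or that $s\ge5\|X\beta^*\|^2/(n\tau^2)$ and the start is empty. With high probability, whatever the orders of the sweeps, Algorithm 1 satisfies*
$$\hat S_t=S^*\quad\text{and}\quad q(\gamma^*)\ge1-\frac2{\log N}\qquad\text{for all sufficiently large }t.$$

In terms of the rate parameters of HWL, there are three regions.

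**Corollary 6.** *Let $0<\eta_2<\eta_1\le1$ and $0<\eta_3\le1$. Consider sequences of full-rank problems satisfying (C2)–(C4).*

(i) *If $\eta_3>3(1-\eta_1)$, Algorithm 1 is consistent on every sequence, from every start. One may take $a_n=n$, $\hat\theta=1/2$, $\hat\sigma^2=1$ and $\log v_1=n^r$, where $1-\eta_1<r<\eta_3-2(1-\eta_1)$.*

(ii) *If $1-\eta_1<\eta_3\le3(1-\eta_1)$, one suitably tuned sweep of Algorithm 2 from $\phi_j=1$ is consistent on every sequence. For each $A$, the failures in Theorem 2 occur on some sequence. So do those in Theorem 3 if $\eta_3<3/4$.*

(iii) *If $\eta_3\le1-\eta_1$, no procedure is consistent on every sequence.*

The informal calculation of HWL is made for $\eta_1=1$. Part (i) shows that, on such full-rank designs and for suitable $v_1$, later sweeps repair the accumulated errors. Theorem 3 shows that the damage can be permanent on ill-conditioned designs.

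## 4 Examples

Both examples use the parameters in (3). Put $h=\lambda b$, so that
$$h^2\asymp\frac{\log n}{n\lambda}.\tag{5}$$

### 4.1 Example 1: A Signal Pair That Pulls In a Noise Pair

Let $\Lambda=16K^2\lambda$. The matrix $G$ is block diagonal, with $m$ copies of
$$G_0=\begin{pmatrix}1&-(1-\lambda)&K\lambda&K\lambda\\-(1-\lambda)&1&K\lambda&K\lambda\\K\lambda&K\lambda&1&-(1-\Lambda)\\K\lambda&K\lambda&-(1-\Lambda)&1\end{pmatrix}$$
and an identity block for any remaining noise features. Each copy has coefficients $(b,b,0,0)$.

Two eigenvalues of $G_0$ are $2-\lambda$ and $2-\Lambda$. The other two have product $12K^2\lambda^2$ and sum $(1+16K^2)\lambda$. Hence all four lie in $[\lambda/2,2)$.

The marginal coefficients are $(h,h,2Kh,2Kh)$. Any cut-off that admits the signals therefore admits the noise features. With little shrinkage, the errors keep the noise pair in the model in at least one block. With more shrinkage, the unexplained part of the signal keeps it in. This is the design for Theorem 2.

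### 4.2 Example 2: Error Accumulation

Put $\ell=\log n$, $\alpha=\lambda/\ell^2$ and $k=\lceil\ell^7/\lambda^4\rceil$. With indices $0,\dots,k$, define
$$g=(\tfrac12,\alpha,\dots,\alpha)^T,\qquad\Delta=\operatorname{diag}(\lambda,\lambda\ell,\dots,\lambda\ell),$$
$$W=gg^T+\operatorname{diag}(\tfrac34-\tfrac\lambda2,D,\dots,D),\qquad D=1-\tfrac{\lambda\ell}2-\alpha^2 .$$
An *accumulation block* has features $(i,u)$, with $0\le i\le k$ and $u=\pm1$, and Gram matrix
$$G_{(i,u),(l,u')}=uu'W_{il}+\Delta_{il}/2 .$$
The features $(0,\pm1)$ have coefficient $b$, and the others are noise features. The diagonal entries equal one. The eigenvalues are those of $\Delta$ and $2W$, so they are at least $\lambda$.

The design for Theorem 3 consists of $m$ copies of $G_0$ and $\lceil\ell\rceil$ accumulation blocks. It has $O(\ell^8\lambda^{-4})$ columns, which is $o(n)$ when $\eta_3<3/4$.

The copies of $G_0$ defeat low cut-offs. With a high cut-off, Algorithm 1 correctly removes the noise features of an accumulation block, one at a time. The removals add up to a disturbance that can reverse the signs of both signals. The signals then drift back toward $b$, and are discarded as they reach zero.

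## 5 Conclusions

The gain from the algorithm of HWL is real. On full-rank designs, it saves a factor of order $\lambda^{-2}$ in the worst-case requirement on $nb^2$, compared with regularly tuned component-wise updating from the empty model. Their initialization is also needed, since the gain is lost when the initial inclusion probabilities are at most $1/2$.

Our lower bounds concern Gaussian slabs, and they exclude schedules that raise the cut-off by an unbounded factor. For the ridge start, we have not settled the case $\eta_3\ge3/4$ or data-dependent first sweeps, such as the prioritized order of Ray and Szabó (2022). Theorem 5 gives no bound on the number of sweeps, and we have not optimized any constants.

## Appendices

### Appendix A. The Objective Function and the EM Steps

**Constant tuning.** Let $a_n=n$. Let $\tilde\beta_j=\gamma_j\mu_j$, with independent $\gamma_j\sim\mathrm{Bern}(\phi_j)$, and write $\mathbb E_\gamma$ for expectation over these variables. With $H$ denoting the binary entropy, the negative variational objective is, up to a constant,
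$$F(\phi,\mu)=\frac{\mathbb E_\gamma\|y-X\tilde\beta\|^2+\sum_j\phi_j\mu_j^2/v_1}{2\hat\sigma^2}+\sum_j\Big\{\frac L2\phi_j-H(\phi_j)\Big\}.\tag{6}$$
The terms involving coordinate $j$ are
$$\frac{\kappa\phi_j}2\Big(\mu_j^2-\frac{2\mu_jz_j}{1+\rho}\Big)+\frac L2\phi_j-H(\phi_j).$$
Their unique minimizer is given by (1).

**EM steps.** Give $\theta$ a fixed $\mathrm{Beta}(a_0,b_0)$ prior with $a_0,b_0>1$, and give $\sigma^2$ a fixed $\mathrm{IG}(\nu/2,\nu\lambda_0/2)$ prior. The negative objective becomes
$$\frac{n+\nu+2}2\log\hat\sigma^2+\frac{\mathbb E_q\|y-X\beta\|^2+\nu\lambda_0}{2\hat\sigma^2}+\mathrm{KL}(q\,\|\,\text{prior})-\log\{\hat\theta^{a_0-1}(1-\hat\theta)^{b_0-1}\}.\tag{7}$$
After each sweep, the EM steps minimize it by setting
$$\hat\theta=\frac{\sum_j\phi_j+a_0-1}{p+a_0+b_0-2},\qquad\hat\sigma^2=\frac{\mathbb E_q\|y-X\beta\|^2+\mathbb E_q\|\beta\|^2/v_1+\nu\lambda_0}{n+\sum_j\phi_j+\nu+2}.$$
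HWL print $\prod_j\phi_j$ in the last denominator. We use the sum, which gives the minimizer.

For $p\le n$, these steps give $|2\operatorname{Logit}\hat\theta|\le3\log n$. Hence $|L_t-L_{t'}|\le6\log n$. If also $\hat\sigma_t^2\in[1/A_0,A_0]$ for all $t$, then
$$\frac{L_t^++\log n}{\kappa_t}\le A_0^2\frac{L_{t'}^+}{\kappa_{t'}}+7A_0\frac{\log n}n .$$
So the tuning is two-sided regular with $A=8A_0^2$.

It remains to bound $\hat\sigma^2_t$ in Example 1. There $\|X\beta^*\|^2=2nm\lambda b^2=o(n)$ and $p\le n/2$. With high probability,
$$\|y\|^2\le1.1n,\qquad\min_\beta\|y-X\beta\|^2\ge n/3 .$$
At the empty start we may take $\phi=0$. With $\hat\theta=1/2$ and $\hat\sigma^2=1$, the value of (7) is then at most $0.55n+p\log2+O(1)\le n$.

Every step of Algorithm 1 decreases (7), and its last two terms are non-negative. Thus, for all $v_1$ and $t$,
$$\frac{n+\nu+2}2\log\hat\sigma_t^2+\frac n{6\hat\sigma_t^2}\le n .$$
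This forces $\hat\sigma_t^2\in[1/20,20]$. The last assertion of Theorem 2 therefore follows from part (a).

### Appendix B. Proofs for Section 3

#### B.1 Proof for Proposition 1

(a) By (C1), every null vector of $X$ vanishes on $S^*$. So $\beta^*$ lies in the row space of $X$. Let $\Pi$ be the projection onto that space.

The ridge estimate has bias of norm at most $\rho\|\beta^*\|/\lambda\le b/4$. Its covariance is $(G+\rho I)^{-2}G/n\preceq\Pi/(n\lambda)$. For $a\ge1$ and $0<\pi\le1$, we have $e^{-a/\pi}\le\pi e^{-a}$. Take $a=n\lambda b^2/32\ge2\log n$. The probability that some coordinate deviates from its mean by $b/4$ or more is at most
$$\sum_{j:\Pi_{jj}>0}2e^{-a/\Pi_{jj}}\le2e^{-a}\operatorname{tr}\Pi\le2/n .$$
Outside this event, the cut-off $b/2$ selects $S^*$.

(b) Use $M=\lfloor n/4\rfloor$ mutually orthogonal pairs, each with correlation $-(1-\lambda)$. Let $Q_0$ be the law of $y$ for $\beta^*=0$, and let $Q_i$ be its law when only pair $i$ has coefficients $(b,b)$.

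The means under $Q_1,\dots,Q_M$ are orthogonal, with squared norm $2n\lambda b^2$. The $\chi^2$ divergence of $M^{-1}\sum_iQ_i$ from $Q_0$ is therefore
$$(e^{2n\lambda b^2}-1)/M\le\sqrt n/M\to0 .$$
Hence $Q_0(\hat S=\emptyset)+\min_iQ_i(\hat S\ne\emptyset)\le1+o(1)$. ∎

#### B.2 Proof for Theorem 2

Once the tuning is given, different blocks do not interact. We select one block using the errors alone, and then argue deterministically.

**Step 1: choice of the block.** On a block, write
$$X^T\epsilon/n=(e+f,\ e-f,\ e'+f',\ e'-f').$$
The four variables have variance at most $1/n$. By (5), with high probability all of them, in all blocks, are at most $h/100$ in absolute value.

The variables $e$ and $e'$ have variances $\lambda/(2n)$ and $\Lambda/(2n)$, and correlation $1/2$. By (3), $\Lambda Kh$ equals $\frac12\sqrt{\log m}$ standard deviations of $e'$. Write the standardized variables as $Z_1$ and $(Z_1+\sqrt3Z_2)/2$, with $Z_1,Z_2$ independent standard normals. The event
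$$e\le0,\qquad e'\ge\Lambda Kh\tag{8}$$
contains $\{-1\le Z_1\le0,\ \sqrt3Z_2\ge1+\sqrt{\log m}\}$, which has probability $m^{-1/6+o(1)}$. The $m$ blocks are independent, so with high probability one satisfies (8).

Fix that block. On it,
$$\begin{aligned}z_1&=h+e+f+(1-\lambda)x_2-K\lambda(x_3+x_4),\\z_3&=2Kh+e'+f'+(1-\Lambda)x_4-K\lambda(x_1+x_2).\end{aligned}$$
The formulas for $z_2,z_4$ follow by exchanging partners and changing the signs of $f,f'$. An *update* of $j$ replaces $x_j$ by $\phi_jz_j(x)/(1+\rho)$, which lies between $0$ and $z_j/(1+\rho)$.

**Step 2: a box in which the signals rank below the noise features.** Let $U=3b/(16K)$, so that $\Lambda U=3Kh$ and $2K\lambda U=3h/8$. Define
$$B_1=\{|x_1|,|x_2|\le3h/2,\quad0\le x_3,x_4\le U\}.$$
On $B_1$, we have $|z_1|\le h+h/50+3h/2+3h/8$ and
$$2Kh-h/50-3K\lambda h\le z_3\le3Kh+(1-\Lambda)U .$$
The same bounds hold for the partners. Thus
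$$|z_1|,|z_2|\le3h,\qquad\tfrac32Kh\le z_3,z_4\le U.\tag{9}$$
So $B_1$ is preserved by every update of $3$ or $4$. It is preserved by an update of $j\in\{1,2\}$ whenever $\phi_j/(1+\rho)\le1/2$.

**Step 3: a box in which the noise features stay selected.** Suppose $\rho<1$. Put
$$\xi=\frac{h+e}{\lambda+\rho},\qquad d=\frac f{2-\lambda+\rho},\qquad d'=\frac{f'}{2-\Lambda+\rho},\qquad U_0=\frac{Kh}2 .$$
Then $|d|,|d'|\le h/100$ and $\xi>|d|$. Define
$$B_2=\{x_1\le\xi+d,\quad x_2\le\xi-d,\quad x_3\ge U_0+d',\quad x_4\ge U_0-d'\}.$$
Whenever the first two constraints hold and $x_3+x_4\ge0$,
$$z_1\le h+e+f+(1-\lambda)(\xi-d)=(1+\rho)(\xi+d),\tag{10}$$
and similarly $z_2\le(1+\rho)(\xi-d)$. Every update of $1$ or $2$ then preserves these two constraints.

On $B_2$, the inequality $e\le0$ gives
$$2Kh-K\lambda(x_1+x_2)\ge\frac{2Kh\rho}{\lambda+\rho}\ge\rho U_0 .$$
Together with $e'\ge2\Lambda U_0$, this yields $z_3\ge(1+\rho)(U_0+d')+\Lambda U_0$. Since $1+\rho\le2$ and $U_0+d'\le2U_0$,
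$$\mu_3\ge(1+\Lambda/4)(U_0+d')\ge Kh/3 .\tag{11}$$
The same holds for $\mu_4$, with $-d'$ in place of $d'$. Since $(1-\lambda)(1+\Lambda/4)\ge1$, an update of $j\in\{3,4\}$ preserves $B_2$ whenever $\phi_j\ge1-\lambda$.

**Step 4: high and low sweeps.** Call sweep $t$ *high* if $\rho\ge1$ or $L_t/\kappa_t\ge9h^2$. Otherwise call it *low*. In a high sweep, $|z_j|\le3h$ implies $\phi_j/(1+\rho)\le1/2$.

If sweep $t_0$ is low, then (2) and (5) give $L_t^++\log n\le9Ah^2\kappa_t$ for all $t\ge t_0$. Since $(Kh/3)^2=25Ah^2$, in all these sweeps
$$\mu_j\ge Kh/3\ \Longrightarrow\ \operatorname{Logit}\phi_j\ge\log n\ \Longrightarrow\ \phi_j\ge1-\lambda.\tag{12}$$

**Step 5: Algorithm 1.** The empty start lies in $B_1$. While the sweeps are high, $x$ stays in $B_1$. By (9), each such sweep ends with $|\mu_1|<\mu_3$. Hence $\phi_1<\phi_3$, and $\hat S_t\ne S^*$.

Suppose there is a first low sweep $t_0$. It begins in $B_1$. We claim that $x_3,x_4\ge0$ and $x_1,x_2\le4h$ throughout this sweep.

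While $x_3,x_4\ge0$, a signal update gives at most $1.02h$ plus the positive part of its partner. There are only two such updates, so both signals stay below $4h$. In turn, each noise update has
$$z_j\ge2Kh-h/50-8K\lambda h\ge\tfrac32Kh>0 .$$
This proves the claim by induction over the updates.

In particular, $\mu_3,\mu_4\ge\frac34Kh$ in sweep $t_0$. By (12), both noise features are selected, and the sweep ends with $x_3,x_4\ge0.7Kh\ge U_0+|d'|$.

The first two constraints of $B_2$ hold at $x=0$. By (10) they have held ever since, because $x_3+x_4$ has never been negative. So sweep $t_0$ ends in $B_2$. By Step 3 and (12), all later updates remain in $B_2$ and keep $\phi_3\ge1-\lambda$. This proves (a).

**Step 6: Algorithm 2.** For fixed $\phi$, the vector $x=(\phi_j\mu_j)$ computed on the block is the fixed point of the map
$$x\mapsto\big(\phi_jz_j(x)/(1+\rho)\big)_{j\le4}.$$
This map is a contraction, because $\|I-G_0\|_{\rm op}<1$. Its fixed point therefore lies in every non-empty closed set that it preserves.

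Initially $\phi_1,\phi_2\le1/2$, so the fixed point lies in $B_1$ and (9) holds. If the sweep is high, the new probabilities satisfy $\phi_1<\phi_3$ and $\phi_j/(1+\rho)\le1/2$ for $j=1,2$. The argument then repeats.

In the first low sweep, (9) and (12) give $\phi_3,\phi_4\ge1-\lambda$. The next fixed point then lies in $B_2$, where (11) and (12) again give $\phi_3,\phi_4\ge1-\lambda$. Induction proves (b). ∎

#### B.3 Proof for Theorem 3

**Step 1: reduction to high cut-offs.** Choose a copy of $G_0$ as in B.2. On this block, the ridge start is the fixed point in Step 6 of B.2 with all $\phi_j=1$.

If $\rho\ge1$, this point lies in $B_1$ and every sweep is high. So $\hat S_t\ne S^*$ for all $t$.

If $\rho<1$, the point lies in $B_2$. If some sweep is also low, two-sided regularity makes (12) valid in every sweep. Again $\hat S_t\ne S^*$ for all $t$.

We may therefore assume that $\rho<1$ and $L_t/\kappa_t\ge9h^2$ for all $t$. Since $\kappa_t\ge n/A$, (5) gives
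$$|z_j|\le h\ \Longrightarrow\ \phi_j\le e^{-4\kappa_th^2}\le n^{-2}\ \Longrightarrow\ |x_j|\le h/n^2.\tag{13}$$
We say that such an update *removes* $j$. The removed features together contribute at most $h/n$ to any $z_l$. All bounds below are uniform in $\rho\in(0,1)$.

**Step 2: the ridge start on an accumulation block.** Write the coordinates of $X^T\epsilon/n$ as $e_i+uf_i$. The vectors $e\sim\mathrm N(0,\Delta/(2n))$ and $f\sim\mathrm N(0,W/n)$ are independent. The ridge start is
$$x^0_{(0,u)}=\frac{h+e_0}{\lambda+\rho}+ud_0,\qquad x^0_{(i,u)}=\frac{e_i}{\lambda\ell+\rho}+ud_i\quad(i\ge1),$$
where $d=(2W+\rho I)^{-1}f$.

Let $V$ be the plane spanned by $g$ and the basis vector with index $0$. It is invariant under $W$, and $W=DI$ on $V^\perp$. Hence
$$d=d^V+\frac{f^\perp}{2D+\rho},\qquad d^V=n^{-1/2}(2W+\rho I)^{-1}W^{1/2}Z,$$
where $Z$ is standard normal on $V$ and $f^\perp$ is the projection of $f$ onto $V^\perp$.

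We have $(d^V)^TWd^V\le\|Z\|^2/(4n)$, while $W\succeq I/2$ and $W\succeq gg^T$. Also $d^V_1=\dots=d^V_k$. It follows that
$$\|d^V\|\le\frac{\|Z\|}{\sqrt n},\qquad\alpha\sum_{i\ge1}|d_i^V|=|g^Td^V-d_0^V/2|\le\frac{\|Z\|}{\sqrt n}.$$
Gaussian tail bounds and (5) now give, with high probability in all blocks,
$$\|Z\|=O(\sqrt\ell),\quad\|X^T\epsilon/n\|_\infty=o(h),\quad\max_{i\ge1,u}|x^0_{(i,u)}|=o(h),\quad|x^0_{(0,u)}|\le\frac{2h}{\lambda+\rho}.\tag{14}$$
For the third bound, note that $\max_{i\ge1}|e_i|/(\lambda\ell)=O((n\lambda)^{-1/2})=O(h/\sqrt\ell)$.

For a set $J$ of noise features in the block, define
$$R(J)=\alpha\sum_{(i,u)\in J}ux^0_{(i,u)},\qquad E(J)=\alpha\sum_{(i,u)\in J}ue_i,\qquad E'(J)=\alpha\sum_{(i,u)\in J}f_i^\perp .$$
Then, uniformly in $J$,
$$R(J)=\frac{E(J)}{\lambda\ell+\rho}+\frac{E'(J)}{2D+\rho}+o(h).\tag{15}$$
The variances satisfy
$$\operatorname{Var}E(J)\le\frac{\alpha^2k\lambda\ell}{2n}\asymp\ell^3h^2,\qquad\operatorname{Var}E'(J)\le\frac{4\alpha^2k}n=o(b^2/\ell).$$
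The first order is independent of the errors. We take a union bound over its initial and final segments, restricted to the noise features of each block. With high probability, for a constant $C_1$,
$$|R(J)|\le C_1\ell b\qquad\text{for all these segments }J.\tag{16}$$
Note that $\alpha\ell b=h/\ell=o(h)$.

**Step 3: choice of the block.** Generate the first order by giving the features independent uniform times in $[0,1]$. With probability $1/144$, feature $(0,1)$ has time $\pi$ and feature $(0,-1)$ has time $1-\pi'$, where $\pi,\pi'\in[1/4,1/3]$. Let $J$ contain the noise features visited before $(0,1)$, and let $J'$ contain those visited after $(0,-1)$.

Given the order, $(E(J),E(J'))$ and $(E'(J),E'(J'))$ are independent centered Gaussian pairs. Their covariances are determined by the membership indicators of $(i,1)$ and $(i,-1)$ in $J$ and $J'$. The first pair uses the differences of these indicators, and the second uses their centered sums.

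Divide the two covariance matrices by $\alpha^2k\lambda\ell/(2n)$ and $\alpha^2kD/n$, respectively. By the law of large numbers over $i$, both equal
$$2\begin{pmatrix}\pi(1-\pi)&-\pi\pi'\\-\pi\pi'&\pi'(1-\pi')\end{pmatrix}+o_P(1).$$
The limiting correlation is at most $1/2$ in absolute value. So, with probability bounded away from zero, all four variables lie below minus one standard deviation, and the standard deviations of $E(J),E(J')$ are of order $\ell^{3/2}h$.

The $\lceil\ell\rceil$ blocks are independent, so with high probability this happens in some block. Fix it. Since $\lambda\ell+\rho\le\ell(\lambda+\rho)$, (15) gives, for a constant $c>0$,
$$R(J),R(J')\le-\frac{c\sqrt\ell\,h}{\lambda+\rho}+o(h)\le-\frac{10h}{\lambda+\rho}.\tag{17}$$

**Step 4: the first sweep.** Put $B=2C_1\ell b$. We show by induction along the order that each noise feature is removed and that each signal receives a value in $[-B,0]$.

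The ridge equations imply
$$z_j(x)=(1+\rho)x_j^0+\sum_{l\ne j}G_{jl}(x_l^0-x_l).\tag{18}$$
Consider a noise feature $(i,u)$, and let $J_0$ contain the noise features visited before it. Its Gram entry with a noise feature $(l,u')$, $l\ne i$, is $uu'\alpha^2$. Its entries with the signals are $\pm\alpha/2$. Its own starting value and that of its partner are $o(h)$. Thus (16) and (18) give
$$z_{(i,u)}=u\alpha R(J_0)+O(\alpha B)+o(h)=o(h),$$
and (13) removes it.

For the first signal we use (18), and for the second we use the definition of $z_j$:
$$\begin{aligned}z_{(0,1)}&=(1+\rho)x^0_{(0,1)}+\tfrac12R(J)+o(h),\\z_{(0,-1)}&=h+(1-\lambda)x_{(0,1)}+\tfrac12R(J')+o(h).\end{aligned}$$
By (14), (17) and $\lambda+\rho\le2$, the first quantity is negative. Then $x_{(0,1)}\le0$, so the second is negative too. By (16), both are at least $-B$. This completes the induction.

**Step 5: later sweeps.** Suppose that all noise features are removed and both signals lie in $[-B,3h/2]$. A noise update then has $z_j=O(\alpha B)+o(h)=o(h)$, so the feature stays removed.

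A signal whose partner has value $x'$ has $z_j=h+(1-\lambda)x'+o(h)$. Hence
$$\min(x',0)+h/2\le z_j\le3h .$$
If $z_j\ge0$, then $\phi_j\le1/2$. The new value therefore lies in $[\min(x'+h/2,0),\,3h/2]$, and our supposition persists.

It also follows that a signal is selected only when $\mu_j<0$. Moreover, each sweep raises the smaller signal by at least $h/2$ until it is non-negative. After $O(B/h)=O(\ell/\lambda)$ sweeps, both signals are non-negative. From then on $0<z_j\le3h$, and neither is selected again. ∎

#### B.4 Proof for Lemma 4

As in analyses of greedy selection (T. Zhang, 2011), omitted signals leave large residual correlations, while false features have small coefficients. We handle fractional $\phi_j$ by sampling a model from $q$, in the manner of Maurey's argument (Pisier, 1981). Q. Huang et al. (2026) also use the product form of $q$ to apply a sparse eigenvalue.

**Step 1: the noise events.** Write $S=S^*$ and $\omega^2=8\log N/n$. Let $\hat\beta$ be the least squares estimate on $S$, extended by zeros. With high probability,
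$$\begin{gathered}\|(P_{S\cup T}-P_S)\epsilon\|^2\le n\omega^2|T|\quad\text{for all }T\subset S^c,\\ \|P_S\epsilon\|^2\le n\omega^2|S|,\qquad\|\hat\beta-\beta^*\|_\infty\le b/2.\end{gathered}\tag{19}$$
The first two bounds follow from $P(\chi_k^2\ge8k\log N)\le2^{k/2}N^{-2k}$ and a union bound. The third follows from $\operatorname{Var}\hat\beta_j\le1/(n\lambda)$ and (4).

Condition (4) also gives $\rho\le1$, $\tau^2\ge8\omega^2/\lambda$, and
$$L\ge n\tau^2/A\ge64\lambda^{-1}\log N.\tag{20}$$

**Step 2: an inequality for fixed points.** Put $w=X^T(I-P_S)\epsilon/n$, $u=x-\hat\beta$ and $\tilde u=\tilde\beta-\hat\beta$, with $\tilde\beta$ as in Appendix A. Define
$$Q=\mathbb E_\gamma\,\tilde u^TG\tilde u=u^TGu+\sum_j\phi_j(1-\phi_j)\mu_j^2 .$$
At a fixed point, $(w-Gu)_j=(1-\phi_j+\rho)\mu_j$. Multiplying by $u_j$ and summing gives
$$Q=u^Tw+(1+\rho)\sum_{j\in S}(1-\phi_j)\hat\beta_j\mu_j+\rho\sum_j\phi_j(\hat\beta_j\mu_j-\mu_j^2).$$
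The last term is at most $\rho\|\hat\beta\|^2/4$.

Let $T=\{j\notin S:\gamma_j=1\}$. By (19),
$$\tilde u^Tw=n^{-1}(X\tilde u)^T(P_{S\cup T}-P_S)\epsilon\le\tfrac12\tilde u^TG\tilde u+\tfrac12\omega^2|T| .$$
Taking expectations and substituting, we obtain
$$Q\le\omega^2\sum_{j\notin S}\phi_j+4\sum_{j\in S}(1-\phi_j)|\hat\beta_j\mu_j|+\frac\rho2\|\hat\beta\|^2.\tag{21}$$

In the other direction,
$$Q\ge\frac\lambda2\sum_j\mathbb E_\gamma\tilde u_j^2\ge\frac\lambda2\Big\{\sum_{j\notin S}\phi_j\mu_j^2+\sum_{j\in S}(1-\phi_j)\hat\beta_j^2\Big\}.\tag{22}$$
This is immediate if $s=p$. Otherwise, for each $j$ consider the event $\sum_{l\ne j}\gamma_l\le2\sum_l\phi_l$. It has probability at least $1/2$, it is independent of $\tilde u_j$, and it implies that $\tilde u$ has at most $s$ non-zero entries. This gives (22).

**Step 3: comparison of terms.** Let $j\notin S$. Either $\mu_j^2\ge4\omega^2/\lambda$, or $\mu_j^2\le\tau^2/2$ and so $\phi_j\le e^{-L/4}$. In both cases,
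$$\tfrac\lambda2\phi_j\mu_j^2-\omega^2\phi_j\ge\omega^2\phi_j-2\omega^2e^{-L/4}.$$

Let $j\in S$. If $|\mu_j|\le\lambda|\hat\beta_j|/16$, then $4|\hat\beta_j\mu_j|\le\lambda\hat\beta_j^2/4$. Otherwise $|\mu_j|>\lambda b/32$, so $\mu_j^2\ge2\tau^2$ and $1-\phi_j\le e^{-\kappa\mu_j^2/4}$. In that case,
$$4(1-\phi_j)|\hat\beta_j\mu_j|\le\frac{64}\lambda\mu_j^2e^{-\kappa\mu_j^2/4}\le\frac{128\tau^2}\lambda e^{-L/2}\le\frac A4L^2\omega^2e^{-L/2}\le\omega^2e^{-L/4}.$$
Here we used (20) and the fact that $ve^{-\kappa v/4}$ decreases for $v\ge2\tau^2$. Since $\lambda\hat\beta_j^2/4\ge\omega^2$, both cases give
$$\tfrac\lambda2(1-\phi_j)\hat\beta_j^2-4(1-\phi_j)|\hat\beta_j\mu_j|\ge\omega^2(1-\phi_j)-\omega^2e^{-L/4}.$$

Combine these bounds with (21) and (22), and use $\|\hat\beta\|\le\frac32\|\beta^*\|$. The result is
$$\sum_{j\notin S}\phi_j+\sum_{j\in S}(1-\phi_j)\le2pe^{-L/4}+\frac{\|\hat\beta\|^2}{16v_1\log N}\le2N^{-15}+\frac9{64\log N}\le\frac1{\log N}.\qquad∎$$

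#### B.5 Proof for Theorem 5

We work on the event (19).

**Limit points are fixed points.** Algorithm 1 decreases the function $F$ in (6), which is bounded below. Hence $\sum_j\phi_j\mu_j^2$ stays bounded, and so does $x$. By (1), the iterates after the first sweep lie in a compact subset of $(0,1)^p\times\mathbb R^p$.

Each coordinate update is continuous, and it strictly decreases $F$ unless it leaves the point unchanged. The decreases tend to zero, so by compactness the step lengths do too. Since each sweep visits every coordinate, every limit point solves (1).

**Sparsity from the empty start.** Here we may take $\phi=0$ initially, so $F\le\|y\|^2/(2\hat\sigma^2)$ at all times. By (19),
$$\|y-X\tilde\beta\|^2\ge\|y\|^2-\|P_Sy\|^2-n\omega^2|T| .$$
Also $H(\phi)\le L\phi/8+e^{-L/8}$ and $\hat\sigma^2L\ge n\tau^2\ge8n\omega^2$. Substituting in (6) gives
$$\frac58\sum_j\phi_j\le\frac{\|P_Sy\|^2}{n\tau^2}+\frac{2pe^{-L/8}}L .$$
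Put $M=\|X\beta^*\|^2/(n\tau^2)$. By (4), $M\ge2500|S|$. Then (19) gives $\|P_Sy\|^2\le1.02\|X\beta^*\|^2$. Hence $\sum_j\phi_j\le2M+1$, and
$$|S|+1+2\sum_j\phi_j\le5M\le s .$$

In both cases of the theorem, Lemma 4 therefore applies to every limit point. The sum in that lemma is at most $2/\log N$ for all large $t$. This gives $\hat S_t=S^*$, and a union bound under $q$ gives $q(\gamma^*)\ge1-2/\log N$. ∎

#### B.6 Proof for Corollary 6

In (i), $\tau^2\asymp n^{r-1}$, so (4) holds. Apply Theorem 5 with $s=p$.

In (ii), the first assertion is Proposition 1(a). For the others, take $\zeta=\min(\eta_2,\eta_3/4)$. The examples then satisfy (C3) and (C4). They satisfy (C2) because $\lambda\asymp(n^{-\eta_3}\log n)^{1/3}\ge n^{\eta_1-1}$.

Part (iii) follows from Proposition 1(b) with $\lambda=n^{\eta_1-1}$ and $b=n^{(\eta_3-1)/2}$. ∎
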